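\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\par\noindent\textit{Proof. }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Wone}{\ensuremath{\mathrm{W}[1]}}
\newcommand{\FPT}{\ensuremath{\mathrm{FPT}}}

\title{A Short Hardness Proof for Swap and Insert Local Search\\
in Single-Machine Scheduling with Setup Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization on one machine with deadlines and
sequence-dependent family setup times that obey the triangle inequality.
Balzereit et al.\ showed that, unless $\FPT=\Wone$, one cannot decide in
$f(k)\cdot|I|^{\Oh(1)}$ time whether a feasible schedule can be improved by at
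most~$k$ swaps, or by at most~$k$ inserts. This holds even for unit jobs of
pairwise distinct types, with no deadlines, symmetric setup times from
$\{2,3,4\}$, and an optimal schedule inside the neighborhood. Their proof builds
on a hardness theorem for local search for the \textsc{Traveling Salesperson
Problem}. We prove their result, with all of these restrictions, by one short
reduction from \textsc{Multicolored Clique} whose only gadget is a cycle of
length five. We also give a brief common derivation of their algorithms for the
window and multi-window distances.
\end{abstract}

\section{Introduction}

When a machine has to be reconfigured between products of different types, the
order of production determines how much time is lost. Finding the best order is
NP-hard, so one often settles for improving a known schedule step by step. In
\emph{parameterized local search}, each step looks for a better schedule within
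distance~$k$ of the current one. The central question is whether such a step can
be carried out in $f(k)\cdot|I|^{\Oh(1)}$ time, where $|I|$ is the input size.

Balzereit, Gr\"uttemeier, Morawietz, Reinhardt, Windmann, and Wolf~\cite{BGM}
answered this question for four distances. The answer is yes if jobs are
reordered inside one window, or inside many disjoint windows, of~$k$ consecutive
positions. Unless $\FPT=\Wone$, it is no if the distance counts swaps or inserts.
The negative answer is the subject of this work.

\paragraph{Related Work.}
Marx~\cite{Marx} proved that it is \Wone-hard to improve a tour for the
\textsc{Traveling Salesperson Problem} (TSP) by exchanging~$k$ edges. Mnich and
M\"omke~\cite{MM} simplified parts of his proof and extended it to distances one
and two, and Bonnet et al.~\cite{BIJK} obtained lower bounds on subcubic graphs.
An exchange of few edges may move long segments of a tour, so these results do
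not directly apply to swaps or inserts. Guo et al.~\cite{GHNS}, building on the
work of Marx, showed hardness for further distances on tours, among them the swap
distance. The proof in~\cite{BGM} takes their theorem as its starting point. It
replaces each city by four jobs and shows, in four claims, that improving
schedules correspond to improving tours. A complete proof along this route thus
consists of two gadget reductions.

Several of our ingredients are known. Charging extra for moves between clusters,
so that each cluster is visited in one piece, goes back to Chisman~\cite{Chisman}.
Noon and Bean~\cite{NB} turn a cluster into a cheap directed cycle, so that the
point of entry determines the point of exit. Our gadget is an undirected variant
of theirs. Gadgets with two modes of traversal were used in lower bounds for local
search already by Papadimitriou and Steiglitz~\cite{PS}. From~\cite{BGM} we keep
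the use of the values $2,3,4$ in a counting argument and the simulation of a swap
by two inserts.

\paragraph{Our Contribution.}
We prove the hardness theorem of~\cite{BGM}, including all of its restrictions on
the instances, by a single reduction (Theorem~\ref{thm:hard}). The only outside
fact that we use is the \Wone-hardness of \textsc{Multicolored Clique}.

Two ideas keep the proof short. First, the jobs of each vertex form a block, all
blocks have the same length, and their order does not affect the cost. The blocks
of a clique can therefore be swapped to the front without shifting any other job,
which makes the distance bound immediate. Second, an improving schedule has so
little freedom that the clique can be read off in one pass from left to right.

So that all four distances are covered, we first derive the two window algorithms
of~\cite{BGM} from one recurrence (Theorem~\ref{thm:window}). As in~\cite{BGM},
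this needs the triangle inequality and a feasible initial schedule. The hardness
proof does not depend on that section.

\section{Preliminaries}

We use the model of~\cite{BGM} and write $[p,q]$ for $\{p,\dots,q\}$. A
\emph{job}~$j$ has a processing time $t_j\ge0$, a deadline~$d_j$, and a
type~$\tau_j$. A \emph{setup mapping}~$\ell$ assigns a nonnegative integer to each
ordered pair of types. Throughout, $\ell(\tau,\tau)=0$ and~$\ell$ satisfies the
triangle inequality.

A \emph{schedule}~$\pi$ is an ordering of the set~$J$ of all~$n$ jobs. Its first
job completes at time~$t_{\pi(1)}$, and a job~$j$ that directly follows a job~$j'$
completes $\ell(\tau_{j'},\tau_j)+t_j$ time units after~$j'$. The schedule is
\emph{feasible}, or has \emph{tardiness zero}, if no job completes after its
deadline. Its \emph{makespan} is the last completion time. We use the same terms
for orderings of subsets of~$J$. By $\pi[p,q]$ we denote the part of~$\pi$ in
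positions~$p$ to~$q$, and by $J[p,q]$ the set of jobs in this part.

\paragraph{Parameterized Local Search.}
Every distance~$\delta$ on schedules gives rise to the following problem.

\begin{quote}
\textsc{$\delta$ LS MM}\\
\textbf{Input:} Jobs~$J$, a setup mapping~$\ell$, a feasible schedule~$\pi$, and a
radius~$k$.\\
\textbf{Task:} Return a feasible schedule within distance~$k$ of~$\pi$ whose
makespan is smaller than that of~$\pi$, or report that there is none.
\end{quote}

In \textsc{Multicolored Clique}, we are given a graph $G=(V,E)$ and a partition
of~$V$ into color classes $V_1,\dots,V_r$, and we ask for a clique with one vertex
of each color. This problem is \Wone-hard for the parameter~$r$~\cite{FHRV}. See
\cite{CFK} for background on parameterized complexity.

\section{Local Search in Window Neighborhoods}

A schedule has \emph{window distance} at most~$k$ from~$\pi$ if it arises by
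permuting the jobs in one interval of at most~$k$ positions. It has
\emph{multi-window distance} at most~$k$ if it arises by cutting $[1,n]$ into such
intervals and permuting the jobs inside each of them. Both algorithms
of~\cite{BGM} rest on ordering the jobs of each type by deadline, a principle that
goes back at least to Monma and Potts~\cite{MP}. It suffices to apply this
principle to the last job.

\begin{theorem}[\cite{BGM}]\label{thm:window}
On instances with~$t$ types, \textsc{Window LS MM} and \textsc{Multi-Window LS MM}
can be solved with $k^{\min(k,t)}\cdot n^{\Oh(1)}$ arithmetic operations.
\end{theorem}

\begin{proof}
We may assume $1\le k\le n$. For the window distance, let~$P_i$ contain only
$\pi[1,i]$. For the multi-window distance, let~$P_i$ contain all sequences within
multi-window distance~$k$ of $\pi[1,i]$. For $W\subseteq J[i+1,\min(i+k,n)]$, let
$T[i,W,\tau]$ be the least makespan of a feasible sequence that consists of a
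member of~$P_i$ followed by an ordering of~$W$, and that ends with type~$\tau$.
The value is~$\infty$ if there is no such sequence. The empty sequence has
makespan~$0$ and ends with a dummy type from which all setup times are~$0$. This
determines $T[0,\emptyset,\cdot]$.

Let $W\ne\emptyset$. If~$W$ has no job of type~$\tau$, the entry is~$\infty$.
Otherwise, let~$j$ be the job of type~$\tau$ in~$W$ with the latest deadline,
breaking ties by position in~$\pi$. Suppose that an optimal sequence ends with a
job $j'\neq j$, and move~$j$ to the end. By the triangle inequality, every job
that was behind~$j$ now completes at least~$t_j$ time units earlier. No setup is
needed between~$j'$ and~$j$. Hence~$j$ completes no later than~$j'$ did before,
and so by time $d_{j'}\le d_j$. We may therefore assume that~$j$ comes last, which
gives
\[
T[i,W,\tau]=\min_{\tau'}\bigl(T[i,W\setminus\{j\},\tau']+\ell(\tau',\tau)\bigr)+t_j
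\]
if the right-hand side is at most~$d_j$, and $T[i,W,\tau]=\infty$ otherwise.

For the window distance, $T[i,\emptyset,\tau]$ is read off from~$\pi$. For each
$i\in[0,n-k]$ and each~$\tau$, we take a sequence attaining
$T[i,J[i+1,i+k],\tau]$, if there is one, append $\pi[i+k+1,n]$, and test whether
the result is feasible and better than~$\pi$. This suffices because, for
fixed~$\tau$, a smaller makespan of the prefix delays no appended job. For the
multi-window distance and $i>0$, choosing the last interval gives
\[
T[i,\emptyset,\tau]=\min_{\max(0,i-k)\le h<i}T[h,J[h+1,i],\tau],
\]
and the best makespan in the neighborhood is $\min_\tau T[n,\emptyset,\tau]$.

We evaluate these recurrences with memoization and recover sequences by traceback.
Every set~$W$ that occurs arises from an interval of at most~$k$ jobs by deleting
jobs of each type in a fixed order. It is thus determined by the interval and by
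the number of remaining jobs of each type. So each of the $\Oh(n^2)$ intervals
contributes at most $(k+1)^{\min(k,t)}\le e\cdot k^{\min(k,t)}$ sets.
\end{proof}

\section{Swap Distance and Insert Distance}

A \emph{swap} exchanges the positions of two jobs. An \emph{insert} removes one
job and puts it back at another position. The \emph{swap distance} (\emph{insert
distance}) of two schedules is the least number of swaps (inserts) that turn one
into the other. Two schedules that differ in~$d$ positions have swap distance at
most~$d$, since each swap can bring one more job to its final position. Their
insert distance is at most~$2d$, since a swap can be performed by two inserts.

\begin{theorem}[\cite{BGM}]\label{thm:hard}
\textsc{Swap LS MM} and \textsc{Insert LS MM} are \Wone-hard for the radius~$k$,
so neither has an \FPT-algorithm for~$k$ unless $\FPT=\Wone$. This remains true
for instances with all of the following properties:
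\begin{itemize}
\item all deadlines are~$\infty$, and in particular~$\pi$ has tardiness zero,
\item all processing times are one, and no two jobs share a type,
\item all setup times between distinct types belong to $\{2,3,4\}$,
\item the setup mapping is symmetric and satisfies the triangle inequality, and
\item some optimal schedule has distance at most~$k$ from~$\pi$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $G=(V,E)$ with color classes $V_1,\dots,V_r$ be an instance of
\textsc{Multicolored Clique}. We may assume that $r\ge3$ and that no class is
empty.

Informally, each vertex owns a row of $r-1$ items, and each item can be traversed
in a mode~$A$ or a mode~$B$. The initial schedule runs through all rows in
mode~$B$. To improve on it, a schedule has to begin with $r(r-1)$ items in
mode~$A$, which test one edge for each pair of colors. Mode~$B$ can only consume
whole rows, so these tests must use exactly~$r$ vertices.

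\medskip\noindent\textbf{Items.}
Write down the pairs $(i,j)$ with $1\le i<j\le r$ one after another. This gives a
word $c_1,\dots,c_m$ of length $m:=r(r-1)$; for $r=3$, it is $1,2,1,3,2,3$. Each
color occurs $r-1$ times in the word, and any two colors are adjacent somewhere in
it. An \emph{item} is a pair $(v,p)$ with $p\in[1,m]$ and $v\in V_{c_p}$. The
\emph{row} of a vertex~$v$ lists its $r-1$ items by increasing~$p$. In total,
there are $N:=|V|(r-1)\ge m$ items.

\medskip\noindent\textbf{Jobs and setup times.}
The jobs form $N+1$ \emph{clusters}: a start cluster $\{s,s'\}$ and, for each
item~$x$, a cluster $\{a_x,a'_x,b'_x,b_x,z_x\}$. Every job has processing time
one, deadline~$\infty$, and a type of its own, so we can specify the (symmetric)
setup times on pairs of jobs.

The setup time is~$2$ between~$s$ and~$s'$, and between neighbors on each
five-cycle $(a_x,a'_x,b'_x,b_x,z_x)$. It is~$3$ for the following pairs, which we
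call \emph{links}:
\begin{enumerate}
\item[(L1)] $s'$ and $a_{(v,1)}$, for each item $(v,1)$;
\item[(L2)] $a'_{(u,p)}$ and $a_{(v,p+1)}$, for items $(u,p)$ and $(v,p+1)$ with
$u=v$ or $\{u,v\}\in E$;
\item[(L3)] $a'_{(u,m)}$ and $b_y$, for each item $(u,m)$ and each item~$y$ that
begins a row;
\item[(L4)] $b'_x$ and $b_y$, if~$y$ directly follows~$x$ in its row, or if~$x$
ends a row and~$y$ begins a row.
\end{enumerate}
All other pairs of distinct jobs have setup time~$4$. The triangle inequality
holds because $4\le2+2$. Every link joins two different clusters, as rows have at
least two items. The jobs~$s$ and~$z_x$ are in no link.

\begin{figure}[t]
\centering
\begin{tikzpicture}[job/.style={circle,draw,inner sep=0pt,minimum size=7mm}]
\begin{scope}
\node[job] (z) at (90:1.2) {$z_x$};
\node[job] (a) at (162:1.2) {$a_x$};
\node[job] (a2) at (234:1.2) {$a'_x$};
\node[job] (b2) at (306:1.2) {$b'_x$};
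\node[job] (b) at (18:1.2) {$b_x$};
\draw[very thick] (a)--(z)--(b)--(b2)--(a2);
\draw[dotted,thick] (a2)--(a);
\draw[<-,dashed] (a)--++(-1.1,0);
\draw[->,dashed] (a2)--++(-1.5,0);
\node at (0,0) {$A_x$};
\end{scope}
\begin{scope}[xshift=4.5cm]
\node[job] (z) at (90:1.2) {$z_x$};
\node[job] (a) at (162:1.2) {$a_x$};
\node[job] (a2) at (234:1.2) {$a'_x$};
\node[job] (b2) at (306:1.2) {$b'_x$};
\node[job] (b) at (18:1.2) {$b_x$};
\draw[very thick] (b)--(z)--(a)--(a2)--(b2);
\draw[dotted,thick] (b2)--(b);
\draw[<-,dashed] (b)--++(1.1,0);
\draw[->,dashed] (b2)--++(1.5,0);
\node at (0,0) {$B_x$};
\end{scope}
\end{tikzpicture}
\caption{The two modes of an item~$x$. The edges of the cycle have setup time~$2$,
and the dashed arrows are links.}\label{fig:modes}
\end{figure}

\medskip\noindent\textbf{Initial schedule and radius.}
The two modes of an item~$x$, shown in Figure~\ref{fig:modes}, are
\[
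A_x:=(a_x,z_x,b_x,b'_x,a'_x)\qquad\text{and}\qquad B_x:=(b_x,z_x,a_x,a'_x,b'_x).
\]
The \emph{block} of a vertex is the concatenation of the sequences~$B_x$ along its
row. Every block has $5(r-1)$ jobs. The schedule~$\pi$ consists of $s,s'$,
followed by all blocks in an arbitrary order. We set $k:=20m$. The construction
takes polynomial time, and~$k$ depends only on~$r$.

\medskip\noindent\textbf{Correctness.}
All schedules are feasible and have the same total processing time. We can thus
compare them by their \emph{cost}, the sum of their setup times. Call a schedule
\emph{tight} if the jobs of each cluster are consecutive, all steps inside
clusters have setup time~$2$, and all steps between clusters are links.

\begin{claim}\label{cl:cost}
The schedules that are better than~$\pi$ are exactly the tight ones, and every
tight schedule is optimal.
\end{claim}
\begin{claimproof}
A schedule makes $5N+1$ steps, each costing at least~$2$. At least~$N$ of them
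change the cluster and cost at least~$3$. So the cost is at least $11N+2$, with
equality exactly for tight schedules. The schedule~$\pi$ meets the conditions for
tightness except at the step after~$s'$, which costs~$4$ instead of~$3$. Its cost
is therefore $11N+3$.
\end{claimproof}

\begin{claim}\label{cl:complete}
If~$G$ has a multicolored clique, then some tight schedule differs from~$\pi$ in
at most $10m$ positions.
\end{claim}
\begin{claimproof}
Let $w_1,\dots,w_r$ be the clique, where $w_i\in V_i$. Exchange at most~$r$ pairs
of blocks of~$\pi$ so that the blocks of the clique come first. These~$r$ blocks
consist of the clusters of the items $x_p:=(w_{c_p},p)$ for $p\in[1,m]$. Reorder
their jobs as $A_{x_1},\dots,A_{x_m}$. The result is tight by (L1)--(L4). Since
all blocks have the same length, only the positions of at most $2r$ blocks have
changed, that is, at most $2r\cdot5(r-1)=10m$ positions.
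\end{claimproof}

\begin{claim}\label{cl:sound}
If there is a tight schedule, then~$G$ has a multicolored clique.
\end{claim}
\begin{claimproof}
In a tight schedule, the only possible neighbor of~$s$ is~$s'$. After reversing
the schedule if necessary, we may thus assume that it begins with $s,s'$. Let
$x_1,\dots,x_N$ be the items in the order in which their clusters follow.

The jobs of each item~$x$ are visited by walking around its five-cycle. A walk
that starts at~$a_x$ ends at~$a'_x$ or~$z_x$, and one that starts at~$b_x$ ends
at~$b'_x$ or~$z_x$. Since~$z_x$ is in no link, every item $x\ne x_N$ obeys the
following rule:
\begin{center}
if~$x$ is entered at~$a_x$, it is left at~$a'_x$; if it is entered at~$b_x$, it is
left at~$b'_x$.
\end{center}
Now follow the schedule from~$s'$. By (L1), (L2), and the rule, the first~$m$
items are entered at their $a$-jobs and have the form $x_p=(v_p,p)$, where~$v_p$
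and~$v_{p+1}$ are equal or adjacent. By (L3), (L4), and the rule, the remaining
items are entered at their $b$-jobs and run through one row after another, each
from its beginning. Only the last of these rows could be incomplete. But the
number $N-m=(|V|-r)(r-1)$ of remaining items is a multiple of the row length, so
they form exactly $|V|-r$ complete rows.

Hence $x_1,\dots,x_m$ are the items of the other~$r$ rows, and there are only~$r$
distinct vertices among $v_1,\dots,v_m$. Every color occurs among them, so there
is exactly one such vertex~$w_i$ of each color~$i$, and $v_p=w_{c_p}$ for all~$p$.
For $i<j$, choose~$p$ with $(c_p,c_{p+1})=(i,j)$. Then $w_i=v_p$ and $w_j=v_{p+1}$
are distinct and therefore adjacent.
\end{claimproof}

If~$G$ has a multicolored clique, then Claims~\ref{cl:cost} and~\ref{cl:complete}
give an optimal schedule that is better than~$\pi$ and has swap distance at most
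$10m\le k$ and insert distance at most $20m=k$ from~$\pi$. If~$G$ has none,
then~$\pi$ itself is optimal by Claims~\ref{cl:cost} and~\ref{cl:sound}. So the
reduction is correct for both distances, and in either case an optimal schedule
lies within distance~$k$ of~$\pi$.
\end{proof}

\section{Conclusion}

The hardness of swap and insert local search follows directly from that of
\textsc{Multicolored Clique}, with no detour through TSP tours. Our radius is
quadratic in the number of colors, so the reduction as given does not yield
running time lower bounds as strong as those of Guo et al.~\cite{GHNS} for TSP.
It also uses one type per job. It therefore does not settle the question, raised
in~\cite{BGM}, whether \textsc{Swap LS MM} and \textsc{Insert LS MM} are
fixed-parameter tractable for the radius plus the number of types.

\end{document}
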